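# When Does Cross-Validated Procedure Averaging Reduce to Selection? A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-Validated Procedure Averaging (CVPA) selects a modeling procedure on each of $B$ random data splits and averages the refitted models. The main theorem of Zhang and Rolling states that, under three assumptions, all $B$ fits have the same active set as the risk-optimal procedure with probability tending to one. That theorem cannot be proved at its stated strength, because it is false. In a one-feature Gaussian regression satisfying its assumptions, the probability is below $2/3$ for every split ratio and every $B$. In a second example it tends to zero. We prove two corrected theorems with the original conclusion and the original condition on $B$. The first keeps the algorithm and replaces the gap in risk by a high-probability gap in loss. The second keeps all three assumptions and averages the validation error over disjoint training blocks. Both add moment conditions, which cannot simply be omitted. Each follows in a few lines from a counting inequality that we also prove.

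**Keywords:** cross-validation · procedure selection · model averaging · selection consistency · counterexample

## 1 Introduction

An analyst with several plausible regression procedures can select one of them or combine them. The CVPA method of Zhang and Rolling [15] lets the data decide. It repeats a hold-out comparison $B$ times, with $n_t$ training and $n_v$ validation observations, and averages the refitted winners. Their Theorem 1 asserts that the winners share one active set whenever some procedure leads in risk by order at least $1/n$ and $B(n_t/n_v)^k\to0$, where the errors have $4k$ moments. A proof would have to meet two challenges.

*Challenge 1: Risk vs. Loss.* Risk is an average over training samples, but one split sees only one training sample. However large the validation set is, it measures the losses of the fitted models, and these need not be ordered as the risks are.

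*Challenge 2: One Split vs. All Splits.* Agreement of all $B$ splits calls for a rate for the error probability of one split. That rate can be governed by training samples on which two fits nearly coincide. Moments of the noise do not control such samples.

*Limitations of Existing Work.* The closest earlier result is Theorem 1 of Yang [12]. It proves consistency of a single split when one procedure has the smaller loss with high probability. It was extended in [14,16] and streamlined by Lei [7, Sect. 3.1]. These theorems assume an ordering of losses rather than risks, and they do not assert agreement of a growing number of splits. The argument in [15] appeals to Yang's proof and to Whittle's inequality [11] without assuming such an ordering. Related methods that average hold-out winners appear in [4,8].

*Our Approach: Pair the Losses, Then Condition.* We do not give the theorem of [15] a simpler proof at full strength, since Proposition 1 disproves it. We instead prove its conclusion under corrected hypotheses. As in [7,12], we subtract the two validation losses and condition on the training sample. The elementary even-moment form of Whittle's inequality then bounds the validation noise. Applied a second time, it bounds the training noise of a block-averaged criterion at the same rate. These techniques are standard. Our contributions are the counterexamples, a sharp threshold for $B$ in one of them, and the two finite-sample bounds.

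Section 2 describes the method and the published claim. Section 3 refutes the claim and proves the corrections. Section 4 examines the hypotheses through examples, and Sect. 5 closes with a discussion.

## 2 The Method: Cross-Validated Procedure Averaging

### 2.1 Problem Setup and Definitions

The sample $\mathbf Z$ consists of $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with
$$Y=f(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^{4k}\mid X)<\infty$$
for a fixed integer $k\ge1$.

**Definition 1.** *A procedure $\delta$ maps a sample $\mathbf Z$ of any size to a vector $\widehat\beta(\delta,\mathbf Z)\in\mathbb R^p$. Its active set $\widehat M_\delta$ is the support of this vector on the full sample. Its risk $R_m(\delta)$ is the expected squared error, at a new observation, of its fit to $m$ observations.*

The candidates form a set $\Delta$ of fixed finite size. Their risks are finite, and $\delta_0$ denotes the candidate of smallest risk. The distribution and the dimension may depend on $n$. In that case, assumptions on $R_m$ are understood to apply at $m=n_t$ under the distribution of $\mathbf Z$. We write $n=n_t+n_v$ and $r=n_t/n_v$, and in limit statements $n_t\to\infty$.

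### 2.2 The CVPA Algorithm and the Published Claim

For each $b=1,\dots,B$, CVPA permutes the sample uniformly at random, independently of the data and of the other repetitions. The first $n_t$ observations form the training sample $\mathbf Z_t$. The selected procedure $\widehat\delta_b$ minimizes
$$CV(\delta)=\sum_{i\text{ in the validation set}}\bigl(Y_i-X_i^T\widehat\beta(\delta,\mathbf Z_t)\bigr)^2, \tag{1}$$
with ties broken by any rule. The winners are refitted to $\mathbf Z$ and averaged. The event of interest is
$$\mathcal E=\bigcap_{b=1}^B\bigl\{\widehat M_{\widehat\delta_b}=\widehat M_{\delta_0}\bigr\}.$$

**Claim** ([15, Theorem 1]). *$P(\mathcal E)\to1$ under the following assumptions:*

1. *$\liminf_{m\to\infty} m\{R_m(\delta)-R_m(\delta_0)\}>0$ for each $\delta\ne\delta_0$;*
2. *$r\to0$;*
3. *$Br^k\to0$.*

Equation (9) of [15] also displays the criterion with an expectation sign. If that denotes a full expectation, then $CV(\delta)=n_vR_{n_t}(\delta)$, and the claim is immediate from Assumption 1. Such a criterion cannot be computed from data. The algorithm and the proof in [15] use (1), and so do we.

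### 2.3 Risk, Loss and Validation Error

Fix a rival $\delta\ne\delta_0$, and let $(X,Y)$ be independent of $\mathbf Z_t$. Put
$$d=X^T\{\widehat\beta(\delta,\mathbf Z_t)-\widehat\beta(\delta_0,\mathbf Z_t)\},\qquad e=Y-X^T\widehat\beta(\delta_0,\mathbf Z_t).$$
The squared error of the rival exceeds that of $\delta_0$ by
$$W=(e-d)^2-e^2=d^2-2de. \tag{2}$$

**Definition 2.** *The risk gap, the loss gap and the validation gap are, respectively,*
$$\gamma=EW=R_{n_t}(\delta)-R_{n_t}(\delta_0),\qquad G=E(W\mid\mathbf Z_t),\qquad \overline W=\frac{CV(\delta)-CV(\delta_0)}{n_v}.$$

A permuted sample is again i.i.d. Hence, given $\mathbf Z_t$, the variable $\overline W$ is the mean of $n_v$ independent copies of $W$. The rival can be selected only if $\overline W\le0$. Assumption 1 concerns $\gamma$, whereas $\overline W$ estimates $G$. Lei [6] calls the two sources of discrepancy estimation uncertainty and validation uncertainty.

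We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{q,t}$ for the $L^q$ norm conditional on $\mathbf Z_t$.

## 3 Properties of CVPA

### 3.1 CVPA Under a Gap in Risk

Consider the model
$$p=1,\qquad P(X=1)=P(X=-1)=\tfrac12,\qquad Y=\varepsilon\sim N(0,1)\text{ independent of }X. \tag{3}$$
The variables $U_i=X_iY_i$ are independent standard normals, and $(Y_i-\beta X_i)^2=(U_i-\beta)^2$. Thus $R_m(\delta)=1+E\widehat\beta^{\,2}$. Let $\overline U$, $\overline U_t$ and $\overline U_v$ be the means of the $U_i$ over the full, training and validation samples. The validation error of a coefficient $\beta$ exceeds that of the coefficient $0$ by
$$n_v\,\beta(\beta-2\overline U_v). \tag{4}$$

**Proposition 1.** *In model (3), let $\delta_0$ be ridge regression and let $\delta_1$ be AIC selection with known variance. Specifically, on a sample of size $m$ whose $U_i$ have mean $u$, let*
$$\widehat\beta(\delta_0)=u/2,\qquad \widehat\beta(\delta_1)=u\,\mathbf 1\{mu^2>2\}.$$
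*Then Assumption 1 holds, but $P(\mathcal E)<2/3$ for all $n_t,n_v,B\ge1$.*

*Proof.* Let $\zeta\sim N(0,1)$, so that $P(\zeta^2>2)=0.157\ldots$. For every $m$,
$$m\{R_m(\delta_1)-R_m(\delta_0)\}=E\bigl[\zeta^2\mathbf 1\{\zeta^2>2\}\bigr]-\tfrac14\ge2P(\zeta^2>2)-\tfrac14>0.06.$$
On the first split, consider the event
$$n_t\overline U_t^2<2,\qquad n_v\overline U_v^2<2,\qquad \overline U_t\overline U_v<0.$$
By independence and symmetry, its probability is $\frac12P(\zeta^2<2)^2>1/3$. On this event the training fit of $\delta_1$ is $0$, and (4) is positive at $\beta=\overline U_t/2$. Hence $\widehat\delta_1=\delta_1$. Since the two means have opposite signs,
$$|n\overline U|\le\max\bigl(|n_t\overline U_t|,|n_v\overline U_v|\bigr)<\sqrt{2n},$$
so $\widehat M_{\delta_1}=\emptyset$. But $\widehat M_{\delta_0}=\{1\}$ almost surely, so $\mathcal E$ fails. ∎

Taking $B=1$ and $n_t=\lfloor\sqrt n\rfloor$ disproves the claim for every $k$. Both procedures have the penalized form (5) of [15], with penalties $\beta^2$ and $(2/m)\mathbf 1\{\beta\ne0\}$. Appending features that both procedures ignore gives an example in any dimension. The proof also applies if (1) is replaced by its conditional expectation given $\mathbf Z_t$, because the zero fit has the smaller loss.

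The published proof fails where it asserts that the $2k$-th central moments of the scores are $O((n_v/n_t)^k)$. For the zero fit in (3), the score is $\chi^2_{n_v}$, whose $2k$-th central moment is at least $(2n_v)^k$. Subtracting the scores first does not suffice either. Jensen's inequality gives $\|\overline W-\gamma\|_{2k}\ge\|G-\gamma\|_{2k}$, and the right side does not shrink when the validation set is enlarged.

### 3.2 CVPA Under a Gap in Loss

Both corrections rest on the following classical bound (compare [11]).

**Lemma 1.** *The mean $\overline V$ of $m$ independent copies of $V\in L^{2k}$ satisfies*
$$\|\overline V-EV\|_{2k}\le 2k\|V\|_{2k}/\sqrt m .$$

*Proof.* Expand $E\{\sum_i(V_i-EV)\}^{2k}$. A term vanishes if some index occurs exactly once. Each remaining term has at most $k$ distinct indices. It can be specified by listing $k$ indices and assigning each of the $2k$ factors a place in the list, so there are at most $m^kk^{2k}$ such terms. By Hölder's inequality, each is at most $\|V-EV\|_{2k}^{2k}\le(2\|V\|_{2k})^{2k}$. Divide by $m^{2k}$ and take roots. ∎

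For positive numbers $\xi,\kappa,\sigma$, put $c=\kappa+2\sigma\sqrt{\kappa/\xi}$.

**Theorem 1.** *For each $\delta\neq\delta_0$, let $A_\delta$ be the event, determined by $\mathbf Z_t$, that*
$$n_tG\ge\xi,\qquad \|d\|_{4k,t}^2\le\kappa G,\qquad \|e\|_{4k,t}\le\sigma. \tag{5}$$
*Then*
$$P(\mathcal E^c)\le P(\widehat\delta_b\ne\delta_0\text{ for some }b)\le B\sum_{\delta\ne\delta_0}\bigl\{P(A_\delta^c)+(2kc)^{2k}r^k\bigr\}. \tag{6}$$
*In particular, the claim holds if Assumption 1 is replaced by the requirement that $BP(A_\delta^c)\to0$ for each $\delta\ne\delta_0$, with $\xi,\kappa,\sigma$ fixed.*

*Proof.* On $A_\delta$, (2) and the Cauchy–Schwarz inequality give
$$\|W\|_{2k,t}\le\kappa G+2\sigma\sqrt{\kappa G}\le c\sqrt{n_t}\,G, \tag{7}$$
where the last step uses $\sqrt G\le G\sqrt{n_t/\xi}$. Lemma 1, applied given $\mathbf Z_t$, yields $\|\overline W-G\|_{2k,t}\le2kc\sqrt r\,G$. By Markov's inequality, on $A_\delta$,
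$$P(\overline W\le0\mid\mathbf Z_t)\le\|\overline W-G\|_{2k,t}^{2k}/G^{2k}\le(2kc)^{2k}r^k .$$
Take expectations, add $P(A_\delta^c)$, and sum over rivals and repetitions. ∎

The first inequality in (5) is Assumption 1 with loss in place of risk. The second says that fits with similar losses make similar predictions, and is a variant of the Bernstein condition of learning theory [2]. The third bounds the prediction error of $\delta_0$. The theorem needs neither linearity of $f$ nor a restriction on $p$.

### 3.3 CVPA with Block-Averaged Validation

Assumption 1 can be kept if each repetition uses more than one training sample. Cut $K=\lfloor n/n_t\rfloor$ disjoint blocks of size $n_t$ from the permuted sample. Train on each block, validate on its complement, and let $\widehat\delta_b$ minimize the sum of the $K$ scores (1). This is $K$-fold cross-validation with the roles of the two parts reversed, a known scheme (see [13]). Averaging over many small training sets goes back at least to Shao [10].

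**Theorem 2.** *Use the block-averaged criterion, and suppose that each $\delta\ne\delta_0$ satisfies $n_t\gamma\ge\xi$ and*
$$\|d\|_{4k}^2\le\kappa\gamma,\qquad \|e\|_{4k}\le\sigma,\qquad \|G\|_{2k}\le\kappa\gamma. \tag{8}$$
*Then*
$$P(\mathcal E^c)\le P(\widehat\delta_b\ne\delta_0\text{ for some }b)\le(|\Delta|-1)\{2k(c+\kappa)\}^{2k}Br^k .$$
*In particular, Assumptions 1–3 imply $P(\mathcal E)\to1$ when (8) holds with $\kappa,\sigma$ fixed.*

*Proof.* Let $\overline W_j$ and $G_j$ be the validation and loss gaps of block $j$. The rival can win only if $T=K^{-1}\sum_j\overline W_j\le0$. The calculation (7), with unconditional norms, gives $\|W\|_{2k}\le c\sqrt{n_t}\,\gamma$. Applying Lemma 1 given block $j$ and integrating its $2k$-th power, we obtain
$$\|\overline W_j-G_j\|_{2k}\le2kc\sqrt r\,\gamma .$$
The blocks are disjoint, so the $G_j$ are i.i.d. with mean $\gamma$. Since $K>n/n_t-1=1/r$, Lemma 1 also gives
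$$\Bigl\|K^{-1}\sum_jG_j-\gamma\Bigr\|_{2k}\le2k\kappa\sqrt r\,\gamma .$$
By the triangle inequality, $\|T-\gamma\|_{2k}\le2k(c+\kappa)\sqrt r\,\gamma$. Markov's inequality gives $P(T\le0)\le\{2k(c+\kappa)\}^{2k}r^k$. Sum over rivals and repetitions. For the last assertion, Assumption 1 supplies a fixed $\xi>0$ with $n_t\gamma\ge\xi$ for all large $n$. ∎

### 3.4 CVPA for Variable Selection in Practice

Zhang and Rolling also propose keeping the variables that appear in at least a fraction $p_0$ of the $B$ fits, in the manner of stability selection [9]. For fixed $p_0\in(0,1)$, this rule does not need all splits to agree.

Let $\alpha=P(\widehat\delta_1\ne\delta_0)$, which either theorem bounds on taking $B=1$. The fraction of repetitions that miss $\delta_0$ has mean $\alpha$. If this fraction is below $\min(p_0,1-p_0)$, the retained set is exactly $\widehat M_{\delta_0}$. By Markov's inequality, this happens with probability at least $1-\alpha/\min(p_0,1-p_0)$, whatever $B$ is. This is the voting argument of [12, Theorem 2].

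## 4 Examples

### 4.1 The Number of Repetitions

One might hope to save the claim by requiring that $\delta_0$ fit the true model and that $G>0$ almost surely. The next result shows that this is not enough. The pair of procedures is the one studied in [12, Sect. 3.4] and [6, Example 1].

**Proposition 2.** *In model (3), let $\delta_0$ return $0$ and let $\delta_1$ be least squares. Then Assumption 1 holds. If $r\to0$, then $P(\mathcal E)\to1$ if and only if $B\sqrt r\to0$. If $r\to0$ and $B\sqrt r\to\infty$, then $P(\mathcal E)\to0$.*

We use Gebelein's inequality [3,5]: if $(V,V')$ is bivariate normal with standard marginals and correlation $\rho$, then $|\mathrm{Cov}(h(V),h(V'))|\le|\rho|\,\mathrm{Var}\,h(V)$ for every square-integrable $h$.

*Proof.* The risk gap at sample size $m$ is $1/m$. Almost surely the two active sets differ and there are no ties. So $\mathcal E$ is, up to a null set, the event that the number $N$ of splits won by $\delta_1$ is zero.

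Let $\overline U_{t,b}$ be the training mean on split $b$, and define the standard normal variables
$$S=\sqrt n\,\overline U,\qquad V_b=(\overline U_{t,b}-\overline U)\big/\sqrt{1/n_t-1/n}.$$
Given the splits, these are jointly normal and $S$ is uncorrelated with every $V_b$. Hence $S$ is independent of the splits and the $V_b$ jointly.

We have $n_v(\overline U_t-2\overline U_v)=(n+n_t)\overline U_t-2n\overline U$. By (4), $\delta_1$ wins split $b$ exactly when $\overline U_{t,b}$ lies between $0$ and $2n\overline U/(n+n_t)$. Equivalently, $V_b$ lies between $-S\sqrt r$ and $S\sqrt r/(1+2r)$. The standard normal measure $\mu=\mu(S)$ of this interval satisfies
$$\mu\le\sqrt{2/\pi}\,|S|\sqrt r,\qquad \mu/\sqrt r\to\sqrt{2/\pi}\,|S|\quad\text{for each fixed value of }S. \tag{9}$$
Thus $P(N>0)\le BE\mu\le(2/\pi)B\sqrt r$, which proves sufficiency.

If two training sets share $H$ observations, the corresponding $V_b$ have correlation
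$$\rho=\frac{n}{n_tn_v}\Bigl(H-\frac{n_t^2}{n}\Bigr).$$
For distinct repetitions, $H$ is hypergeometric with mean $n_t^2/n$ and variance $n_t^2n_v^2/\{n^2(n-1)\}$. Therefore $E|\rho|\le(n-1)^{-1/2}$. Gebelein's inequality, applied given $S$ and the splits to the indicator of the interval, yields
$$E(N^2\mid S)\le B\mu+B^2\bigl(\mu^2+\mu/\sqrt{n-1}\bigr).$$
Since $E(N\mid S)=B\mu$, the Cauchy–Schwarz inequality gives, for $S\neq0$,
$$P(N>0\mid S)\ge\Bigl(1+\frac1{B\mu}+\frac1{\mu\sqrt{n-1}}\Bigr)^{-1}.$$
For each fixed $S\ne0$, the last term in parentheses tends to zero by (9), because $r(n-1)\ge n_t\to\infty$. By Fatou's lemma, $\liminf P(N>0)>0$ along any subsequence on which $B\sqrt r$ is bounded away from zero. Likewise $P(N>0)\to1$ if $B\sqrt r\to\infty$. ∎

With $r\to0$ and $B=\lceil r^{-3/4}\rceil$, Assumptions 1–3 hold for every $k$, yet $P(\mathcal E)\to0$.

### 4.2 The Added Conditions

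*Block averaging repairs both counterexamples.* Let $\beta^*$ minimize $E(Y-X^T\beta)^2$, and put $g_\delta=X^T\{\widehat\beta(\delta,\mathbf Z_t)-\beta^*\}$. Then $d=g_\delta-g_{\delta_0}$, and the normal equations give $G=E(g_\delta^2-g_{\delta_0}^2\mid\mathbf Z_t)$. Under Assumption 1, condition (8) therefore holds for large $n$ whenever $\|Y-X^T\beta^*\|_{4k}=O(1)$ and $\|g_\delta\|_{4k}^2=O(1/n_t)$ for every candidate. This covers Propositions 1 and 2, where $\beta^*=0$ and $|g_\delta|\le|\overline U_t|$.

*Theorem 1 allows growing $B$.* Let $X\sim N(0,I_p)$, and let $Y\sim N(0,1)$ be independent of $X$. Let $\delta_0$ return $0$, and let $\delta_1$ be least squares on the first $q\le n_t-2$ features. Given $\mathbf Z_t$, we have $d\sim N(0,G)$ and $e\sim N(0,1)$. So the last two inequalities of (5) always hold with $\sigma=\|Y\|_{4k}$ and $\kappa=\sigma^2$.

Here $G$ is the squared length of the least squares vector. By the distribution theory of Hotelling's statistic [1, Chap. 5], it is distributed as a ratio $\chi^2_q/\chi^2_{n_t-q+1}$ of independent variables. With $\xi=1$, Chernoff's bound gives
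$$P(A_{\delta_1}^c)\le P(\chi^2_q<2)+P(\chi^2_{n_t}>2n_t)\le \mathrm e\,2^{-q/2}+(2/\mathrm e)^{n_t/2}.$$
Hence $BP(A_{\delta_1}^c)\to0$ whenever $q/\log(2B)\to\infty$.

*The bound on $d$ cannot be dropped from either theorem.* In model (3), add a second feature equal to $-X$. At sample size $m$, let $\delta_0$ return $(1,0)$ and let $\delta_1$ return $(0,a_m)$, where $a_m=\sqrt{1+1/m}$. The active sets differ and $G=\gamma=1/n_t$. Assumption 1 holds, as does every inequality in (5) and (8) except the bound on $d$.

Under either criterion, the normalized score difference is
$$1/n_t+2(1+a_{n_t})\sum_iw_iU_i,$$
where the weights depend only on the permutation and sum to one. Given the permutation, this variable is normal with standard deviation at least $4/\sqrt n$. So $\delta_1$ wins with probability at least $\Phi(-\sqrt n/(4n_t))$, where $\Phi$ is the standard normal distribution function. For $B=1$ and $n_t=\lfloor n^{2/3}\rfloor$, Assumptions 2 and 3 hold, and this bound tends to $1/2$.

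## 5 Discussion

Theorem 1 of [15] fails for the algorithm it describes. A gap in risk need not order the losses (Proposition 1). Even when the losses are ordered, a split can err with probability of order $\sqrt{n_t/n_v}$, however light the tails of the noise (Proposition 2).

Theorems 1 and 2 above recover the intended conclusion at the intended rate $B(n_t/n_v)^k$. Their proofs use only Lemma 1 and standard norm and probability inequalities, with no appeal to an earlier consistency theorem. They are corrections of the claim: the first changes its hypotheses, and the second adds moment conditions and changes the criterion. We do not claim that their hypotheses are the weakest possible.
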